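# Learning Stable Queries from Random Documents

Claude

*Autonomous unpublished manuscript*

*Two annotated nodes per document suffice, and one does not*

### Why Should Stability Help?

A query induction system receives XML documents in which a user has marked some nodes, and infers the query behind the marks. Champavère [2010] prunes these examples with the help of a schema. He singles out the *stable* queries, for which pruning removes nothing relevant.

His learnability theorem needs a characteristic sample. His experiments instead draw documents at random and annotate them per document rather than per node. This suggests a question that, to our knowledge, has not been asked:

> Does stability make queries efficiently learnable from random documents, and does it matter how many nodes of each document are annotated?

### Earlier Work on Automata Induction

- **Characteristic samples.** Regular queries are identifiable [Carme et al., 2007], and stable ones are identifiable from pruned examples [Champavère, 2010; Niehren et al., 2013]. These results do not separate the two classes.
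- **Random examples.** Word automata are cryptographically hard to learn [Kearns & Valiant, 1994], even from uniform words [Daniely & Vardi, 2021]. Positive results restrict the target, for instance to random automata [Freund et al., 1997; Cheng, 2026].
- **Chosen inputs.** Automata and low-rank models are learnable when the learner constructs words or prefixes itself [Angluin, 1987; Beimel et al., 2000; Liu & Moitra, 2024].

A stable query can run any word automaton along a branch, so one would expect a negative answer.

### Contributions

- For **every** fixed stochastic schema, queries that are stable node by node under a pruning of fixed radius are PAC-learnable in polynomial time (Theorem 5).
  - This covers path-only and path-extended pruning.
  - Pruned examples suffice. So do the annotations of **two random nodes** per document, even with noise.
  - The learner constructs no document, and the target need not be random or well conditioned.
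- If local pseudorandom generators exist, both hypotheses are needed (Theorem 7).
  - With **one** annotated node per document, stable queries are hard, even if the learner picks the node.
  - Without stability, regular queries are hard even from completely annotated documents.

### Outline

1. Random Documents
2. Queries and Tree Automata
3. Pruning around a Path
4. Stable Queries
5. Learnability Results
6. Hardness Results

## 1. Random Documents

### Stochastic Schemas

Trees are finite, ordered and unranked. A node counts as its own ancestor. A schema $D$ is a deterministic bottom-up tree automaton, or a DTD with labels as states. The state of a node depends only on its *production* $a(d_1,\dots,d_k)$, which lists its label and the states of its children.

A *stochastic schema* adds two things, both with rational probabilities (compare [Abiteboul et al., 2012]):

- a distribution on final states, for the root;
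- for each state $d$, a probabilistic word automaton that generates productions evaluating to $d$.

A random document is generated top-down, with independent choices of productions. We assume that generation terminates almost surely from every state. We write $\Pr_d$ and $\mathbb E_d$ when it starts from $d$. The stochastic schema is fixed and known to the learner.

**Example.** In the *binary schema*, labels are independent fair bits, and each node has zero or two children with probability $1/2$ each. An odd size $N$ has probability $\Theta(N^{-3/2})$, and the document is uniform given its size. A hypothesis with error $N^{-2}$ is therefore correct on almost all documents of size $N$.

### Size Estimates

Let $N_h$ be the number of nodes of depth at most $h$.

**Lemma 1.** There are constants $C\ge1$ and $c>0$ such that, for all $d$ and $h\geq1$:

1. $\Pr_d(|t|\ge h)\le Ch^{-c}$;
2. $(\mathbb E_dN_h^2)^{1/2}\le S(h):=Ch^C$;
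3. $\mathbb E_d\,\theta^{N_h}<\infty$ for some $\theta>1$ depending on $h$.

*Proof.* The length of a production is the absorption time of a finite Markov chain, so it has an exponential tail. The offspring generating functions thus converge near $1$. Composing them $h$ times gives (3).

The functions $F_d(z)=\mathbb E_dz^{|t|}$, together with their analogues for the states of the word automata, form the least nonnegative solution of a polynomial system. Hence $F_d$ is semialgebraic on $[0,1]$. It is continuous and $F_d(1)=1$. Łojasiewicz's inequality [Bochnak et al., 1998, Cor. 2.6.7] gives $1-F_d(z)=O((1-z)^c)$. Now (1) follows from
$$(1-e^{-1})\Pr\nolimits_d(|t|\ge h)\le1-F_d(1-1/h).$$

A multitype branching process whose mean matrix has spectral radius above $1$ survives with positive probability from some state [Harris, 1963]. Here the spectral radius is therefore at most $1$, so $\mathbb E_dN_h\le p(h)$ for a polynomial $p$. A node with $k$ children is the lowest common ancestor of at most $(1+kp(h))^2$ ordered pairs of depth at most $h$, in expectation. Summing over nodes gives $\mathbb E_dN_h^2=O(p(h)^3)$, which proves (2). ∎

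## 2. Queries and Tree Automata

A query $Q$ maps each valid tree $t$ to a set $Q(t)$ of its nodes. Marking this set gives a tree $t*Q(t)$ over $\Sigma\times\{0,1\}$.

A node-selecting tree transducer (NSTT) for $Q$ is a stepwise tree automaton that accepts $t*Q(t)$ and no other annotation of a valid $t$. It may reject $t*Q(t)$ when $Q(t)$ is empty.

We say that $Q$ has *size at most $n$* if it has an unambiguous NSTT with at most $n$ states. This includes the deterministic NSTTs of Carme et al. [2007].

## 3. Pruning around a Path

### Pruning of Radius $r$

In a *pruned tree*, some subtrees are replaced by their states. A *completion* replaces each state leaf by a tree with that state. A *random completion* generates these trees independently.

Fix $r\ge0$. From now on, constants may depend on $r$ and on the stochastic schema.

The pruning $\mathcal P_r$ keeps the nodes that lie at most $r$ levels below an ancestor of a selected node. It is path-only pruning for $r=0$ and path-extended pruning for $r=1$. The *view* of a node $z$ is the result of this pruning when only $z$ is marked.

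### Walks and Traces

Let $\mathrm{top}_j(x)$ be the subtree at $x$, with the subtrees $j$ levels below $x$ replaced by their states.

- The *type* of $x$ is $\mathrm{top}_r(x)$.
- The *step* from $x$ to its $i$-th child is $(\mathrm{top}_{r+1}(x),i)$. It determines the types of both nodes.
- The *walk* from $x$ to a descendant $y$ consists of the type of $x$ and the steps down to $y$.
- The *trace* from $x$ to $y$ is this walk followed by $\mathrm{top}_{r+1}(y)$.

The trace of a node means its trace from the root. It carries the same information as the view. A walk or trace covers a pruned tree, whose number of nodes, including state leaves, is its *size*.

If $w$ is a walk or trace starting with type $\tau$, let $\mu(w)$ be the probability that it occurs at the root of a random completion of $\tau$. Let $\nu(w)$ be the probability that it occurs at the root of a random document. We ignore objects of probability zero. The branching property reads as follows.

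> **(B)** Given $\mathrm{top}_{j+r}$ of the root, the walks to all nodes of depth $j$ are determined, and their subtrees are independent random completions of their types.

In particular, $\mu(wv)=\mu(w)\mu(v)$ and $\nu(wv)=\nu(w)\mu(v)$.

### Typical Paths

Call a type, or a node of that type, *light* if the type has at most $A$ nodes.

**Lemma 2.** One can choose constants $A$ and $b>r$ so that the following hold for all $s\geq1$, with $\ell=2sb$ and some $B=O(s)$.

1. A random completion of a light type reaches depth $b$ with probability at most $1/2$.
2. From any state, the expected number of nodes of depth $\ell$ with fewer than $s$ light ancestors at depths $0,b,\dots,\ell-b$ is at most $2^{-s}$.
3. From any state, the expected number of nodes of depth at most $\ell$ whose trace has size above $B$ is at most $2^{-s}$.

*Proof.* Put $A=(\log b)^2$. By Lemma 1, the probability in (1) is at most $AC(b-r)^{-c}$. By Cauchy–Schwarz and Lemma 1,
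$$\gamma:=\max_d\mathbb E_d\big[N_b\,\mathbf 1_{N_r>A}\big]\le S(b)\,2^{-\Omega(A)}.$$
Take $b$ large enough that (1) holds and $\gamma S(b)\le1/8$.

For (2), fix $s$ of the $2s$ depths and generate the tree $b$ levels at a time. The expected number of nodes of depth $\ell$ with no light ancestor at the fixed depths is at most $\gamma^sS(b)^s\le8^{-s}$. There are at most $4^s$ choices of depths.

For (3), choose $\theta>1$ such that $\kappa=\max_d\mathbb E_d[N_1\theta^{N_{r+1}}]$ is finite. The trace of a non-root node covers the root, a trace from one child, and the types of the other children. The children's subtrees are independent given the root's production. By induction on $j$,
$$\mathbb E_d\sum_{y\text{ of depth }j}\theta^{\text{size of the trace of }y}\le\kappa^{j+1}.$$
The expectation in (3) is thus at most $\theta^{-B}\sum_{j\le\ell}\kappa^{j+1}$. ∎

Let $z$ have depth $m=m_0+k\ell$, with $0\le m_0<\ell$. Cut its trace into *pieces*:

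- a *head*, the walk formed by the first $m_0$ steps;
- $k$ *blocks*, each a walk of $\ell$ steps;
- a *foot*, $\mathrm{top}_{r+1}(z)$.

The *checkpoints* of a block are its path nodes at offsets $0,b,\dots,\ell-b$. A piece is *good* if its size is at most $B$ and, in the case of a block, at least $s$ of its checkpoints are light. A node or trace is good if all its pieces are.

Applying Lemma 2 to every subtree rooted at depth at most $H$ gives
$$\Pr(\text{some node of depth}\le H\text{ is not good})\le2S(H)2^{-s}.\tag{1}$$

There is $K=2^{O(s)}$ such that there are at most $K$ good pieces and at most $K$ types of size at most $B$, and such that $\mu(w)\ge1/K$ for every good piece $w$. Indeed, a good piece is a pruned tree of size $O(s)$ with one marked node, and generating it takes $O(s)$ transitions of fixed automata. The good pieces and their probabilities can be listed in time $2^{O(s)}$.

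## 4. Stable Queries

### Definition

A query $Q$ is *$r$-stable* if, whenever $z\in Q(t)$, it selects $z$ in every completion of the view of $z$. Equivalently, membership of $z$ in $Q(t)$ is a $\{0,1\}$-valued function $f$ of the trace of $z$.

This is the node-by-node form of stability of Niehren et al. [2013]. Champavère [2010] prunes around all selected nodes at once, and requires every completion to annotate the kept nodes in the same way. We call that *collective* stability. Theorem 7 shows that the difference matters.

Under a DTD, `//region[population]/name` is $0$-stable, as is any regular condition on the labels along a branch. The four XMark queries of [Champavère, 2010] are $1$-stable.

### Low Rank

The following is the usual rank bound for automata (see [Beimel et al., 2000]), applied to traces.

**Lemma 3.** Let $Q$ be $r$-stable of size at most $n$. Let $u$ range over walks from the root that end in a type $\tau$, and $v$ over traces from $\tau$. The matrix $(f(uv))$ has rank at most $n$.

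*Proof.* For each $u$, take a document in which $u$ occurs and remove the subtree at its end. This gives a context $\Gamma_u$. For each $v$, take a completion $t_v$ of $\tau$ in which $v$ leads to a node $z_v$. Then $\Gamma_u[t_v]$ is valid, and $z_v$ has trace $uv$ in it.

Let $\alpha_u(q)$ count the accepting runs on annotations of $\Gamma_u$ with state $q$ at the hole. Let $\beta_v(q)$ count the runs ending in $q$ on annotations of $t_v$ that select $z_v$. At most one annotation of $\Gamma_u[t_v]$ is accepted, by at most one run. Hence $f(uv)=\sum_q\alpha_u(q)\beta_v(q)$. ∎

## 5. Learnability Results

### Learning Model

A learner receives $n,\varepsilon,\delta$ and independent random documents, annotated according to a target $Q$ of size at most $n$. With probability at least $1-\delta$, it must output a query $Q'$ such that
$$\Pr\nolimits_t\big(Q'(t)\ne Q(t)\big)\le\varepsilon.$$
Thus the whole answer set has to be right.

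The learner is *efficient* if it uses $\mathrm{poly}(n,1/\varepsilon,1/\delta)$ documents, and if learning and evaluating $Q'$ take time polynomial in these parameters and the document sizes. By Lemma 1, those sizes are polynomial with high probability.

### What Do Two Branches Reveal?

We will build, from the foot upwards, small spaces that nearly contain the functions $v\mapsto f(uv)$. This sweep with spectral truncation comes from tensor-train decomposition [Oseledets, 2011] and matrix product state tomography [Cramer et al., 2010].

Each truncation needs a second-moment matrix. It could be estimated from two independent continuations of one walk, as in [Kushilevitz & Mansour, 1993]. But a document does not supply such pairs. Two branches agree on every production until they part, and the query may then treat the two children differently. Many entries of the matrix are never observed.

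The key observation is that pairs of branches still give an *upper bound* on the matrix, even after discounting the pairs that stay together for long.

**Lemma 4.** Let $\varphi$ be a finitely supported real function on the walks of $jb$ steps from a type $\tau$. In a random completion of $\tau$, let $y,y'$ range over the nodes of depth $jb$, and let $w_y$ be the walk to $y$. Let $\lambda(y,y')$ count the light common ancestors of $y,y'$ at depths $0,b,\dots,(j-1)b$. Then
$$\Big(\sum_w\mu(w)\varphi(w)\Big)^2\le\mathbb E_\tau\sum_{y,y'}2^{-\lambda(y,y')}\varphi(w_y)\varphi(w_{y'}).$$

*Proof.* For $j=0$ the two sides are equal. Let $j\geq1$. Put $a=1/2$ if $\tau$ is light, and $a=1$ otherwise. For a walk $p$ of $b$ steps, put $\Phi(p)=\sum_{w}\mu(w)\varphi(pw)$. Let $Y=\sum_x\Phi(w_x)$, where $x$ ranges over the nodes of depth $b$.

The left side is $(\mathbb EY)^2$. Since $Y$ vanishes unless the tree reaches depth $b$, Cauchy–Schwarz and Lemma 2(1) give
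$$(\mathbb EY)^2\le a\,\mathbb EY^2=a\,\mathbb E\Big[\sum_{x\ne x'}\Phi(w_x)\Phi(w_{x'})+\sum_x\Phi(w_x)^2\Big].$$

On the right side of the lemma, group the pairs $y,y'$ by their ancestors $x,x'$ of depth $b$, and condition as in (B). A group with $x\ne x'$ contributes exactly $a\Phi(w_x)\Phi(w_{x'})$. A group with $x=x'$ contributes at least $a\Phi(w_x)^2$, by induction. ∎

### Learning Algorithm

By Lemma 1, choose $H=\mathrm{poly}(1/\varepsilon)$ with $\Pr(|t|>H)\le\varepsilon/2$, and put $S=S(H)$. Let $s$ be least with
$$100\,nH^2BS^2\,2^{-s}\le\varepsilon.$$
Since $B=O(s)$, we have $s=O(\log(2n/\varepsilon))$, so $K$ is polynomial in $n$ and $1/\varepsilon$.

Each depth $m=m_0+k\ell\le H$ is treated separately. For $0\le i\le k$ and a type $\tau$ of size at most $B$, define:

- $U_{i\tau}$, the walks from the root to type $\tau$ made of a good head and $i$ good blocks;
- $V_{i\tau}$, the traces from $\tau$ made of $k-i$ good blocks and a good foot.

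Functions on $V_{i\tau}$ carry the inner product $\langle e,e'\rangle=\sum_v\mu(v)e(v)e'(v)$. For $u\in U_{i\tau}$, put $f_u(v)=f(uv)$. Counting nodes in expectation gives
$$\sum_\tau\nu(U_{i\tau})\le S,\qquad\|f_u\|^2\le BS.\tag{2}$$

**Candidates.** The algorithm builds orthonormal families $\mathcal F_{i\tau}$ of at most $nK$ functions on $V_{i\tau}$. For each good block $w$ from $\tau$ to some $\tau'$, and each $e\in\mathcal F_{i+1,\tau'}$, define the *candidate*
$$g_{w,e}(w'v)=\mathbf 1_{w'=w}\,e(v)/\sqrt{\mu(w)}.$$
The candidates are orthonormal, and there are at most $nK^2$ of them. Let $g(v)$ be the vector of their values at $v$.

**Pair statistic.** For a document, define the symmetric matrix
$$X_{i\tau}=\sum_{(z,z')}2^{-\lambda(z,z')}\,g(v_z)\,g(v_{z'})^{\mathsf T}.$$
The sum ranges over ordered pairs of good selected nodes of depth $m$ that have

- the same ancestor $x$ at depth $m_0+i\ell$, of type $\tau$, and
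- different ancestors at depth $m_0+(i+1)\ell$.

Here $v_z$ is the trace from $x$ to $z$, and $\lambda(z,z')$ counts the common light checkpoints in the block starting at $x$.

**Root statistic.** For $u\in U_{0\tau}$ and $e\in\mathcal F_{0\tau}$, put
$$h_{u,e}(u'v)=\mathbf 1_{u'=u}\,e(v)/\sqrt{\nu(u)}.$$
These functions on good traces of depth $m$ are orthonormal for the weights $\nu$. Let $Y_{u,e}$ be the sum of $h_{u,e}$ over the traces of the good selected nodes of depth $m$. Then $\mathbb EY_{u,e}=\langle f,h_{u,e}\rangle$.

```
for m = 0, ..., H do
    for each τ do
        F[k,τ] ← normalized indicators of the good feet from τ
    for i = k-1, ..., 0 and each τ do
        T' ← average of X[i,τ] over fresh documents
        Ξ  ← orthonormal eigenvectors for the nK largest
             eigenvalues of T' (all of them if there are fewer)
        F[i,τ] ← { ξ·g : ξ in Ξ }
    h_m ← Σ (average of Y[u,e] over fresh documents) · h[u,e]
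return the query that selects each good node z
       of depth m ≤ H with h_m(trace of z) ≥ 1/2
```

Both statistics can be computed from $\mathcal P_r(t*Q(t))$, which contains the views of all selected nodes.

Two annotations are also enough. If the document has $N>0$ nodes of depth $m$, draw $z,z'$ independently and uniformly among them. Replace $X_{i\tau}$ by $N^2$ times the summand of $(z,z')$, and $Y_{u,e}$ by $N$ times the summand of $z$. A missing summand counts as zero, as does a document with $N=0$. The expectations are unchanged.

### Main Result

**Theorem 5.** For every stochastic schema and every $r$, the $r$-stable regular queries are efficiently learnable from either of the following kinds of example:

1. pruned random documents $\mathcal P_r(t*Q(t))$;
2. random documents with two annotated nodes, drawn uniformly at a depth scheduled in advance.

### Proof

**Step 1: the averages are accurate.** Condition on all earlier stages. An entry of $X_{i\tau}$ has the form $\sum\psi(z,z')$, where $\psi$ depends only on the two traces. Its second moment is at most $\mathbb E[N^2\sum\psi^2]$, and the same holds for the two-node estimate.

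Given that two specified good traces occur, the document is a random completion of a pruned tree with at most $2(H+2)B$ nodes. By Minkowski's inequality, the conditional second moment of $N$ is at most $R^2$, where $R=2(H+2)BS$.

For the entry indexed by $(w,e)$ and $(w',e')$, property (B) shows that each node $x$ contributes at most
$$\frac{\|e\|^2\|e'\|^2}{\mu(w)\mu(w')}\le K^2$$
to $\sum\psi^2$ in expectation. The entry thus has second moment at most $R^2SK^2$. In the same way, both estimates of $\mathbb EY_{u,e}$ have second moment at most $R^2$.

By Chebyshev's inequality, polynomially many documents ensure the following at all stages, with probability at least $1-\delta$:

- $\|T'-T\|\le2^{-s}/K$ in operator norm, where $T=\mathbb EX_{i\tau}$;
- the squared errors in the coefficients of $h_m$ sum to at most $2^{-s}$.

Assume from now on that these bounds hold.

**Step 2: the observed matrix nearly dominates the desired one.** Fix $i<k$ and $\tau$, and write $U=U_{i\tau}$. Let $c(u)$ be the vector of inner products of $f_u$ with the candidates, and put
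$$G=\sum_{u\in U}\nu(u)\,c(u)c(u)^{\mathsf T}.$$
By Lemma 3, $G$ has rank at most $n$.

For a vector $\xi=(\xi_{w,e})$ and a good block $w$, put
$$\varphi_u(w)=\mu(w)^{-1/2}\Big\langle f_{uw},\sum_e\xi_{w,e}\,e\Big\rangle.$$
Let $\varphi_u$ vanish on all other walks of $\ell$ steps. Then $\xi\cdot c(u)=\sum_w\mu(w)\varphi_u(w)$.

Suppose the walk from the root to a node $y$ is $uw$. Consider the sum of $\xi\cdot g(v_z)$ over the good selected nodes $z$ of depth $m$ in the subtree of $y$. By stability and (B), its conditional expectation is $\varphi_u(w)$, and these sums are conditionally independent for distinct $y$. Hence
$$\xi^{\mathsf T}T\xi=\sum_{u\in U}\nu(u)\;\mathbb E_\tau\sum_{y\ne y'}2^{-\lambda(y,y')}\varphi_u(w_y)\varphi_u(w_{y'}).\tag{3}$$

For each $w$, the linear forms $\xi\mapsto\varphi_u(w)$, with $u\in U$, span a space of dimension at most $n$, by Lemma 3. The quadratic form (3) therefore factors through at most $nK$ linear forms, and
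$$\operatorname{rank}T\le nK.\tag{4}$$

The expectation in (3) is the right side of Lemma 4 without the terms $y=y'$. A good block has at least $s$ light checkpoints. By (2), the missing terms therefore total at most
$$2^{-s}\sum_w\mu(w)\varphi_u(w)^2\le2^{-s}BS\,|\xi|^2.$$
Applying Lemma 4 and summing over $u$ gives
$$\xi^{\mathsf T}G\xi\le\xi^{\mathsf T}T\xi+2^{-s}BS\,\nu(U)\,|\xi|^2.\tag{5}$$

**Step 3: truncation loses little.** Let $\Pi$ be the orthogonal projection onto the discarded eigenvectors of $T'$. By (4), $T$ has at most $nK$ positive eigenvalues. By Weyl's inequality, every discarded eigenvalue of $T'$ is at most $2^{-s}/K$. So every unit vector $\xi$ in the range of $\Pi$ satisfies $\xi^{\mathsf T}T\xi\le2\cdot2^{-s}/K$.

The matrix $\Pi G\Pi$ is positive semidefinite of rank at most $n$. By (5),
$$\sum_{u\in U}\nu(u)|\Pi c(u)|^2=\operatorname{tr}(\Pi G\Pi)\le n2^{-s}\big(BS\,\nu(U)+2/K\big).\tag{6}$$

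**Step 4: the losses only add up.** Define
$$\Delta_i=\sum_\tau\sum_{u\in U_{i\tau}}\nu(u)\operatorname{dist}(f_u,\operatorname{span}\mathcal F_{i\tau})^2.$$
Then $\Delta_k=0$. For $i<k$, project $f_u$ first onto the span of the candidates. By Pythagoras,
$$\operatorname{dist}(f_u,\operatorname{span}\mathcal F_{i\tau})^2=\sum_w\mu(w)\operatorname{dist}(f_{uw},\operatorname{span}\mathcal F_{i+1,\tau_w})^2+|\Pi c(u)|^2,$$
where $w$ ranges over the good blocks from $\tau$ and ends in type $\tau_w$. With (2) and (6), this gives
$$\Delta_i\le\Delta_{i+1}+3nBS^22^{-s}.$$

The squared distance from $f$ to the span of the $h_{u,e}$ is $\Delta_0$. On good traces of depth $m$, we conclude that
$$\|f-h_m\|^2\le\Delta_0+2^{-s}\le4nHBS^22^{-s}.$$

A misclassified good node has $|f-h_m|\ge1/2$. So the expected number of such nodes at depth $m$ is at most $4\|f-h_m\|^2$. Sum over $m\le H$, and add (1) and the probability that $|t|>H$:
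$$\Pr(Q'(t)\neq Q(t))\le34\,nH^2BS^22^{-s}+\varepsilon/2<\varepsilon.$$

**Step 5: running time.** Each function is evaluated by at most $H+2$ products with matrices of polynomial dimension and polynomially bounded entries. With polynomially many bits, a backward-stable eigensolver returns vectors exponentially close to exact orthonormal eigenvectors of a symmetric matrix exponentially close to $T'$. The analysis applies to those exact vectors. Rounding is absorbed by slightly larger samples and by the slack in the last inequality. ∎

### Noisy Annotations

**Corollary 6.** Theorem 5(2) remains true if each annotation is flipped independently with a known probability $p<1/2$. The cost is then also polynomial in $1/(1-2p)$.

*Proof.* A summand of $X_{i\tau}$ is the product of the annotations of two distinct nodes and of a factor computed from the unannotated document. A summand of $Y_{u,e}$ is linear in one annotation. Replace each observed bit $a$ by $(a-p)/(1-2p)$. Expectations are preserved, and the bounds of Step 1 grow by a factor of at most $(1-2p)^{-4}$. ∎

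## 6. Hardness Results

Daniely and Vardi [2021] prove the following. If local pseudorandom generators with polynomial stretch exist (their Assumption 2.1), then no polynomial-time algorithm learns deterministic word automata with at most $L$ states, to error $1/4$, from uniform examples in $\{0,1\}^L$. This holds for any efficiently evaluable form of hypothesis.

**Theorem 7.** Under this assumption, neither of the following problems has an efficient learner on the binary schema.

1. Learning $0$-stable queries from one annotated node per document. The documents arrive one at a time, and the learner may choose the node using everything it has seen.
2. Learning regular queries from completely annotated documents. This holds even for deterministic NSTTs whose queries are collectively stable under path-only pruning.

*Proof.* Let $m\ge1$, and let $M$ be an unknown automaton with at most $m+1$ states, for words of length $m+1$.

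The probability $q_m$ of reaching depth $m$ satisfies $q_0=1$ and $q_{m+1}=q_m-q_m^2/2$. Thus $1/q_{m+1}\le1/q_m+1$, and $q_m\ge1/(m+1)$. The height is exactly $m$ with probability $q_m^2/2\ge1/(2(m+1)^2)$.

We run the supposed learner with $\varepsilon=1/(200(m+1)^2)$. All simulated documents are conditioned on having at most $Z$ nodes. By Lemma 1, a sufficiently large polynomial $Z$ makes the total effect of this conditioning smaller than any given constant.

*Target for (1).* Select the nodes of depth $m$ whose branch, read downwards, is accepted by $M$. This query is $0$-stable. An unambiguous NSTT with $O(m^2)$ states guesses the depth, capped at $m+1$, and the state of $M$ at each node.

Simulate one round as follows.

- Generate a document and an independent uniform $j\in\{1,\dots,Z\}$.
- If the $j$-th node in preorder exists and has depth $m$, overwrite its branch with a fresh example word.
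- Show the document to the learner. If it asks for node $j$, answer: the annotation is the example's label at depth $m$, and $0$ at other depths.
- Otherwise, restore the learner's previous state and try again.

We may assume that the learner always asks for a node. The displayed document is independent of $j$, so an attempt succeeds with probability exactly $1/Z$, whatever the document and the learner's choice. Successful rounds therefore have the right distribution, and each takes $Z$ attempts in expectation.

*Target for (2).* Select all leaves if the height is exactly $m$ and $M$ accepts the leftmost deepest branch, read upwards. Otherwise select nothing. A deterministic NSTT with $O(m^2)$ states computes the capped height and the state of $M$ on that branch, and checks the marks.

This query is collectively stable. If it selects anything, path-only pruning keeps the whole tree. If not, pruning keeps at most the root, which is never selected. To simulate an example, generate a document. If its height is $m$, overwrite that branch with an example word. The complete annotation is then known.

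*Prediction.* Given a word, sample a document of height exactly $m$ by rejection. Write the word on its leftmost deepest branch, in the appropriate direction, and return the hypothesis's verdict on the leaf of that branch.

For a uniform word, this is a random document conditioned on an event of probability at least $1/(2(m+1)^2)$. Including the size cutoff, the prediction error is at most $1/50$. After fixing the predictor's coins at random, the error is at most $1/5$ with probability at least $9/10$. Repetition and validation raise the confidence, which contradicts the result of Daniely and Vardi. ∎

## Summary

The positive entries below hold for every fixed stochastic schema. The negative entries hold for the binary schema, assuming local pseudorandom generators.

| Annotated nodes per document | Stable node by node | Collectively stable, or arbitrary regular |
|---|---|---|
| One | hard | hard |
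| Two | **polynomial** | hard |
| All | **polynomial** | hard |

Stability makes the answers in disjoint subtrees conditionally independent. Two annotations in one document let the learner use this independence.

## Perspectives

- The degree of the polynomial depends on the schema and on $r$, and is large. Can it be made independent of both?
- The hypothesis is a stable query given by a thresholded weighted automaton. Can one output a small NSTT instead?
- Size is measured by NSTTs on unpruned trees. Does Theorem 5 extend to the automata on pruned trees of [Champavère, 2010]?
- For which schemas does Theorem 5 hold when all training documents have one prescribed size?
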